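# HOW MUCH DO THE ISOLATED LAGS HELP? THE WORST-CASE ERROR OF COPRIME CO-ARRAY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Co-array interpolation is meant to exploit the lags that lie outside the contiguous segment of the co-array. The error bounds of Qiao and Pal use only that segment, and they assume separated sources. We ask what the isolated lags contribute when no separation is assumed. For the coprime array with parameters $2\le M<N$ and at most $D\le MN+M-1$ sources, we compare the error at the holes with the error at the observed lags. Over all positive semidefinite (PSD) estimates of the noise-free correlation, the largest ratio is
$$\exp\Theta\Big(\sqrt D+D/\sqrt M+(D^4/MN)^{1/3}\Big),$$
up to an absolute factor. If only the contiguous lags are controlled, it is $\exp\Theta(D)$. For larger $D$, both ratios are infinite. Under bounded data errors, nuclear norm minimization attains the smaller exponent without knowing the noise power, and no algorithm improves its order.

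***Index Terms*—** Coprime array, co-array interpolation, Toeplitz completion, noise amplification, numerical semigroup.

## 1. INTRODUCTION

The difference co-array of a coprime array [2] consists of a contiguous segment followed by isolated lags and holes. Interpolation algorithms [3, 4] fill the holes so that the isolated lags can be used for direction-of-arrival (DOA) estimation. Qiao and Pal [1] analyzed all PSD interpolators at once. For separated sources, they bounded the error at a hole by the error on the contiguous segment.

That bound is the same for an algorithm that discards the isolated lags. It is therefore natural to ask whether these lags make interpolation more stable, and by how much.

We answer this question for sources with arbitrary locations and powers. The isolated lags turn exponential error growth in the number of sources $D$ into growth whose exponent can be as small as $\sqrt D$. We determine the exponent up to absolute constants, for every coprime pair and every $D$ for which it is finite.

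**Related Work.** The coprime-array guarantees of [1, 5] require separated sources, and the geometry-dependent completion bounds of [6] concern one source. Nonnegative polynomials that vanish on the sources are a standard tool in positive super-resolution [7], and we also start from one.

Without separation, the sharpest extrapolation result we know is due to Zhang [8], improving on [9]. A $k$-term Fourier sum grows by at most $k\,e^{O(k\operatorname{arcosh}x)}$ from $[-1,1]$ to a point $x>1$, and this exponent is optimal. At the aperture of a coprime array, such interval bounds give $e^{O(D)}$. Our estimate for the contiguous segment and Lemma 2 below are discrete PSD counterparts of these bounds. The new result is the smaller, sharp exponent for the full co-array.

The third term of our exponent has the form found in [10] for polynomials bounded on nodes whose density vanishes linearly at an endpoint. Our proof also uses the MUSIC null spectrum [11], Turán's method for power sums [12], and the aliasing identity of multi-coset sampling [13].

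## 2. COPRIME CO-ARRAY MODEL AND THE AMPLIFICATION FACTOR

Let $2\le M<N$ be coprime. The $K=2M+N-1$ sensors lie at
$$\mathbb S=\{aM:0\le a<N\}\cup\{bN:0\le b<2M\},$$
and the co-array is $\mathbb D=\mathbb S-\mathbb S$. Put
$$m=MN+M-1,\qquad L=(2M-1)N,\qquad G=L-m=(M-1)(N-1).$$
Then $m/4\le G\le m$ and $3MN\le 2L\le 4MN$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the $\ell^2$ norm. An interval of lags means the integers in it.

### 2.1. The Holes

Let $\Gamma=\{aM+bN:a,b\in\mathbb Z_{\ge0}\}$. For $0\le u\le L$,
$$u-L\in\mathbb D\iff u\in\Gamma. \tag{1}$$
Indeed, both $\mathbb S$ and $L-\mathbb S$ lie in $\Gamma$, since $L-aM=(N-a)M+(M-1)N$. Hence $L+\mathbb D\subset\Gamma$. Conversely, write $u=aM+bN$ with $0\le a<N$. Then $b<2M$, and $u-L=aM-(2M-1-b)N\in\mathbb D$.

By Sylvester's theorem, the largest integer outside $\Gamma$ is $G-1$. So the contiguous segment of $\mathbb D$ is $\mathbb U=[-m,m]$. We write $\mathbb V=[-L,L]$, and $\mathbb H=\mathbb V\setminus\mathbb D$ for the set of holes.

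### 2.2. PSD Estimates

A *scene* of at most $D$ uncorrelated sources has noise-free correlation
$$r_n=\sum_{i=1}^D\sigma_i^2z_i^n,\qquad |z_i|=1,\quad\sigma_i^2\ge0.$$
A *PSD estimate* is any Hermitian sequence $(r_n^\#)_{n\in\mathbb V}$ whose Toeplitz matrix $\mathcal T(r^\#)$, of order $L+1$, is PSD. Its rank is unrestricted. By the Carathéodory–Toeplitz theorem, $r_n^\#=\int z^n\,d\nu$ for a positive measure $\nu$ on the unit circle. We use this formula to define $\Delta_n=r_n^\#-r_n$ for all $n\in\mathbb Z$.

**Definition 1.** *For $\mathbb W\in\{\mathbb U,\mathbb D\}$, the amplification factor $\kappa_{\mathbb W}(D)$ is the least $\kappa$ such that*
$$\max_{n\in\mathbb H}|\Delta_n|\le\kappa\max_{n\in\mathbb W}|\Delta_n|$$
*for every scene of at most $D$ sources and every PSD estimate. It is infinite if no such $\kappa$ exists.*

Taking one source and $r^\#=2r$ shows that $1\le\kappa_{\mathbb D}\le\kappa_{\mathbb U}$.

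The target $r$ must exclude the sensor noise power $\sigma^2$. If $\sigma^2>0$ were added to $r_0$, then $\mathcal T(r)$ would be positive definite, and a hole could be perturbed without changing any observed lag. For the same reason, Theorem 1 of [1] must be read with $\sigma^2=0$. Unknown noise power is treated in Section 4.

## 3. A SHARP ANALYSIS OF INTERPOLATION ERROR

**Theorem 1.** *Let $2\le M<N$ be coprime, let $1\le D\le m$, and put*
$$E=\sqrt D+\frac{D}{\sqrt M}+\Big(\frac{D^4}{MN}\Big)^{1/3}.$$
*Then*
$$\tfrac12e^{cE}\le\kappa_{\mathbb D}(D)\le e^{CE},\qquad \tfrac12e^{cD}\le\kappa_{\mathbb U}(D)\le e^{CD}.$$
*For $D>m$, both factors are infinite.*

**Remark 1.** The isolated lags reduce the exponent to $o(D)$ exactly when $D\to\infty$, $M\to\infty$ and $D=o(MN)$. For balanced arrays ($N\le2M$), the exponents have the following orders.

| Number of sources | Contiguous lags | All lags |
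|---|---|---|
| $D\le K^{4/5}$ | $D$ | $\sqrt D$ |
| $K^{4/5}\le D\le m$ | $D$ | $D^{4/3}K^{-2/3}$ |
| in particular, $D=K$ | $K$ | $K^{2/3}$ |

**Remark 2.** The square root has the following informal explanation. An error that lives only on the holes vanishes on many residue classes modulo $M$, so it must occupy many aliased frequencies. Growth by a factor $e^T$ needs about $T$ aliases, each carrying about $T$ sources. The other two terms of $E$ come from the end of the aperture, where observed lags are scarce.

### 3.1. Upper Bound from the Contiguous Lags

Assume $|\Delta_n|\le1$ on $\mathbb U$. Let $s=\lfloor m/D\rfloor\ge m/(2D)$, and put
$$R(X)=\prod_{i=1}^D(1-z_i^sX)^2=\sum_kR_kX^k.$$
On the unit circle, $|R(z^{-s})|$ is a trigonometric polynomial of degree at most $m$. It vanishes at the sources, and its coefficients have absolute sum at most $4^D$. Hence, for every $n$,
$$\Big|\sum_kR_k\Delta_{n-ks}\Big|\le\int|R(z^{-s})|\,d\nu\le4^D.$$

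Let $g_n=\Delta_n1_{n>m}$. Then $\sum_kR_kg_{n-ks}$ vanishes for $n\le m$ and has modulus at most $2\cdot4^D$ otherwise. The $k$th Taylor coefficient of $1/R$ has modulus at most $\binom{2D-1+k}{k}$. Inverting the recurrence for $n\le L\le2m$ involves only $k\le2D$. Therefore
$$\kappa_{\mathbb U}(D)\le2\cdot4^D\binom{4D}{2D}\le2\cdot64^D. \tag{2}$$

### 3.2. Upper Bound from All Lags

If $D>m/2$, then $E\ge cD$ and (2) suffices. So assume $D\le m/2$ and $|\Delta_n|\le1$ on $\mathbb D$.

Index the error from the end of the aperture by setting $f(u)=\Delta_{u-L}$. By (1), $|f|\le1$ on $\Gamma\cap[0,L+m]$. By Hermitian symmetry, it suffices to bound $f$ on $[0,G)$.

#### 3.2.1. A Minimum-Phase Filter

Let $\mathbf a(\omega)=[e^{jn\omega}]_{n=0}^m$, and let $\mathbf\Pi$ be the orthogonal projector onto the span of these vectors at the sources. The MUSIC null spectrum
$$F(\omega)=1-\frac{\mathbf a(\omega)^H\mathbf\Pi\,\mathbf a(\omega)}{m+1}$$
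has degree at most $m$, takes values in $[0,1]$, and vanishes at the sources. The mean of $1-F$ is at most $D/(m+1)<1/2$. The coefficients of $F$ have absolute sum at most $1+\|\mathbf\Pi\|_{\rm F}\le1+\sqrt D$.

By the Fejér–Riesz theorem, $F=|q|^2$ on the circle, where $q$ is a polynomial of degree at most $m$ with no zero in the open unit disc. Let $Q=q^2=\sum_{n=0}^{2m}Q_nz^n$ act on sequences by
$$(Qh)(u)=\sum_nQ_nh(u+n).$$
This operator is a contraction on $\ell^2$. Since $Q$ and $F$ vanish at the sources,
$$|(Qf)(u)|=\Big|\int z^{u-L}Q\,d\nu\Big|\le\int F\,d\nu\le1+\sqrt D\qquad(u\in\mathbb Z). \tag{3}$$

For $\lambda>0$, define
$$v(\lambda,\omega)=-\log|Q(e^{-\lambda+j\omega})|\ge0.$$
This is the half-plane Poisson integral of $v_0=-\log F$. Harnack's inequality gives
$$v(\lambda',\omega')\le\frac{\lambda^2+\lambda'^2+(\omega-\omega')^2}{\lambda\lambda'}\,v(\lambda,\omega). \tag{4}$$

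**Lemma 1.** *The mean $\bar v=-\log|Q_0|$ of $v_0$ is at most $CD^2/m$. Moreover, if $1/\lambda\le t\le m$, then*
$$\big|\{\omega\in[0,2\pi):v(\lambda,\omega)>\lambda t\}\big|\le CD/\sqrt{mt}.$$

*Proof.* For $|\zeta|\ge1$, $|z|=1$ and $0<\rho<1$,
$$|\zeta-\rho z|^2-\rho|\zeta-z|^2=(1-\rho)(|\zeta|^2-\rho)\ge0.$$
Applying this to each root of $q$ gives $v(\lambda,\omega)\le v_0(\omega)+m\lambda$.

The set $\{F<1/2\}$ is a finite union of disjoint arcs $A$, of total length at most $4\pi D/m$. Let $V_A=\int_Av_0$. At an endpoint $a$ of $A$ we have $F(a)=1/2$. The Poisson kernel for the point $(|A|,a)$ is at least $1/(2\pi|A|)$ on $A$. Thus
$$V_A\le2\pi|A|\,v(|A|,a)\le2\pi|A|\,(\log2+m|A|).$$

Call $A$ *long* if $|A|\ge1/m$. Long arcs satisfy $V_A\le4\pi m|A|^2$, and the other arcs satisfy $V_A\le4\pi|A|$. Outside the arcs, $v_0\le2(1-F)$. So the integral of $v_0$ off the long arcs is at most $CD/m$. Adding the long arcs gives $\bar v\le CD^2/m$.

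Now write $v=v_*+\sum_{A\text{ long}}v_A$, where $v_A$ is the Poisson integral of the periodic function $v_01_A$. At wraparound distance $d$, the periodized Poisson kernel is at most $\lambda/(4\pi\sin^2(d/2))\le\lambda/d^2$. Hence
$$\int_0^{2\pi}\min\Big(1,\frac{v_A}{\lambda t}\Big)d\omega\le|A|+2\int_0^\infty\min\Big(1,\frac{V_A}{tx^2}\Big)dx=|A|+4\sqrt{V_A/t}\le C|A|\sqrt{m/t}.$$
The corresponding integral for $v_*$ is at most $CD/(m\lambda t)\le CD/\sqrt{mt}$. Since $\min(1,\cdot)$ is subadditive, summing proves the claim. □

#### 3.2.2. Restriction to the Holes

For $0\le x\le G$, define the nonincreasing function
$$\tau(x)=\|f1_{[x,L+m]}\|+3\sqrt{Dm}.$$
Note that $\tau(G)\le5\sqrt{Dm}$.

Given $0\le x<y\le G$, put $g=f1_{[x,y)\setminus\Gamma}$. Write $Qg=\xi_++\xi_-$, where $\xi_+$ is supported in $[x,y)$ and $\xi_-$ in $u<x$. On $[x,y)$ we have
$$Qg=Qf-Q(f1_{[x,y)\cap\Gamma})-Q(f1_{[y,L+m]}),$$
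because $y+2m\le L+m$. The interval $[x,y)$ contains at most $m$ integers. So (3) and contractivity give
$$\|\xi_+\|\le\tau(y),\qquad\|\xi_-\|\le\tau(x). \tag{5}$$
The triangle inequality also gives, for $x\le x'\le y$,
$$\tau(x')\le\|g1_{[x',y)}\|+2\tau(y). \tag{6}$$

Let $h_\pm=Q^{-1}\xi_\pm$, where $Q^{-1}$ acts through the Taylor series of $1/Q$. Then $g=h_++h_-$, and $h_-$ vanishes for $u\ge x$.

Write $\hat h(\omega)=\sum_uh(u)e^{-ju\omega}$, and normalize $L^2$ norms by $d\omega/2\pi$. For every $\lambda>0$, the sequences $e^{\lambda u}h_\pm(u)$ are summable, and
$$\big|\widehat{e^{\lambda u}h_\pm}(\omega)\big|=e^{v(\lambda,\omega)}\,\big|\widehat{e^{\lambda u}\xi_\pm}(\omega)\big|. \tag{7}$$

**Lemma 2.** *For $0<y\le G$,*
$$\tau(0)\le3\exp\big(CD^2/m+CD\sqrt{y/m}\big)\,\tau(y).$$

*Proof.* Take $x=0$. Harnack's inequality in the disc gives $v(\lambda,\omega)\le\bar v\coth(\lambda/2)\le\bar v(1+2/\lambda)$. By (5) and (7),
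$$\|g\|\le\|e^{\lambda u}h_+\|\le e^{\bar v(1+2/\lambda)+\lambda y}\,\tau(y).$$
Choose $\lambda=D/\sqrt{my}$, and use Lemma 1 and (6). □

#### 3.2.3. Using the Isolated Lags

We first record an inequality of Turán type.

**Lemma 3.** *Let $\mathbf y\in\mathbb C^M$ vanish at the indices $0,\dots,B-1$, where $1\le B\le M$. Let $\mathbf y'$ be obtained from $\mathbf y$ by setting $J\le B$ of its DFT coefficients to zero. Then $\|\mathbf y\|\le(CM/B)^{2J}\|\mathbf y'\|$.*

*Proof.* Assume $J\ge1$. The vector $p=\mathbf y-\mathbf y'$ is a sum of $J$ unimodular exponentials, and $\|p1_{[0,B)}\|\le\|\mathbf y'\|$.

Let $s=\lfloor B/J\rfloor\ge B/(2J)$ and fix $0\le b<s$. The sequence $x_i=p(b+si)$ is a sum of exponentials with unimodular nodes $\zeta_1,\dots,\zeta_J$, possibly repeated. Its first $J$ terms have indices in $[0,B)$.

Reduce $X^i$ modulo $\prod_k(X-\zeta_k)$ in Newton's form. The coefficient of $\prod_{k\le l}(X-\zeta_k)$ is a sum of $\binom il$ monomials in the nodes. For $i\le2JM/B$, this gives
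$$|x_i|\le\sum_{l<J}2^l\binom il\max_{k<J}|x_k|\le(4eM/B)^J\max_{k<J}|x_k|.$$
These progressions cover $[0,M)$. Summing squares gives $\|p\|\le\sqrt{3JM/B}\,(4eM/B)^J\|\mathbf y'\|$, and the claim follows. □

The next lemma is the main step.

**Lemma 4.** *There is an absolute constant $C_1\ge300$ with the following property. Let $0<w\le G/4$ and $\delta=w/m$. Suppose that $\delta^{3/2}\ge C_1D/m$ and*
$$T\ge T_0(\delta):=C_1\Big(1+\sqrt D\,\delta^{1/5}+\frac{D}{M\delta^{1/2}}+\frac{D}{N\delta^{3/4}}\Big).$$
*Then*
$$\tau(2w)\le\max\{e^{5T}\tau(4w),\ e^{-10T}\tau(w)\}.$$

*Proof.* Use the decomposition above with $x=w$ and $y=4w$. Set
$$\lambda_+=T/w,\qquad\lambda_-=25T/w,\qquad\ell=w/(5\sqrt T).$$
For $u_0\in[2w,4w]$, let $\psi(u)=e^{-(u-u_0)^2/(2\ell^2)}$. Let $\Omega=\{\omega:v(\lambda_+,\omega)\le T/100\}$.

*Step 1: the spectrum of $\psi g$ on $\Omega$.* Let $Y$ be a centered real Gaussian variable of variance $\ell^{-2}$. For every $\lambda$,
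$$\psi(u)=e^{\lambda(u-u_0)+\lambda^2\ell^2/2}\;\mathbb E\,e^{jY(u-u_0+\lambda\ell^2)}.$$
For $\omega\in\Omega$, inequality (4) gives
$$v(\lambda_\pm,\omega-Y)\le\Big(26+\frac{Y^2}{\lambda_+^2}\Big)\frac T{100}\le\frac T2+\frac{\ell^2Y^2}4.$$
Also $\mathbb E\,e^{\ell^2Y^2/4}=\sqrt2$. Combining these facts with (7), Minkowski's inequality and Parseval's identity, we get
$$\|\widehat{\psi h_\pm}\|_{L^2(\Omega)}\le\sqrt2\,e^{T/2+\lambda_\pm^2\ell^2/2}\,\|e^{\lambda_\pm(u-u_0)}\xi_\pm\|.$$
Here $\lambda_+^2\ell^2/2=T/50$ and $\lambda_-^2\ell^2/2=25T/2$. Moreover, $u-u_0\le2w$ on the support of $\xi_+$, and $u-u_0\le-w$ on the support of $\xi_-$. By (5),
$$\|\widehat{\psi g}\|_{L^2(\Omega)}\le\sqrt2\,\big(e^{3T}\tau(4w)+e^{-12T}\tau(w)\big). \tag{8}$$

*Step 2: few aliases lie outside $\Omega$.* Suppose that $J$ of the $M$ points $\omega+2\pi k/M$ lie outside $\Omega$. By (4), $v(\lambda_+,\cdot)>T/300$ within distance $\lambda_+$ of each of them. The arcs of length $\min(2\lambda_+,2\pi/M)$ centered at these points do not overlap. Lemma 1 with $t=w/300$ therefore gives
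$$J\le\frac{CD}{\sqrt{mw}}\Big(M+\frac wT\Big)=C\Big(\frac{DM}{m\sqrt\delta}+\frac{D\sqrt\delta}T\Big).$$
By the hypotheses, and since $m\ge MN$,
$$J\le\frac C{C_1}\,\delta M,\qquad J\log\frac1\delta\le C\Big(\frac D{N\delta^{3/4}}+\frac{D\delta^{2/5}}T\Big)\le\frac C{C_1}\,T. \tag{9}$$
The constants $C$ here do not depend on $C_1$.

*Step 3: aliasing.* Let $B=\lfloor w/N\rfloor+1$, so that $\delta M\le B\le M$. If $u\ge w$ and $u\equiv bN\pmod M$ with $0\le b<B$, then $u\in\Gamma$, so $g(u)=0$. Thus the vector
$$y_b=\sum_{u\equiv bN\ (\mathrm{mod}\ M)}\psi(u)g(u)e^{-ju\omega},\qquad0\le b<M,$$
vanishes for $b<B$. Since $M$ and $N$ are coprime, its DFT is a permutation of the values $\widehat{\psi g}(\omega+2\pi k/M)$.

For large $C_1$, (9) gives $J\le B$ and shows that the factor in Lemma 3 is at most $e^T$. Squaring that inequality and integrating over $\omega\in[0,2\pi/M)$ yields
$$\|\psi g\|\le e^T\,\|\widehat{\psi g}\|_{L^2(\Omega)}. \tag{10}$$

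At most $10\sqrt T+1$ intervals $|u-u_0|\le\ell$ cover $[2w,4w)$, and $\psi\ge e^{-1/2}$ on each. By (6), (8) and (10),
$$\tau(2w)\le CT^{1/4}\big(e^{4T}\tau(4w)+e^{-11T}\tau(w)\big).$$
Since $T\ge C_1$, this proves the lemma when $C_1$ is large. □

#### 3.2.4. Summing over Scales

Let $\beta=E/D=D^{-1/2}+M^{-1/2}+(D/MN)^{1/3}$. Then $\beta^2\ge\max(1/D,1/M)$. Also
$$\beta^5\ge D^{-1}\cdot\frac D{MN}\ge N^{-2}.$$
Put
$$x_i=2^{-i}G,\qquad\delta_i=\frac{x_i}{4m},\qquad d_i=\log\frac{\tau(x_{i+1})}{\tau(x_i)}\ge0.$$
Let $I$ be the least $i\ge0$ with $\delta_i<C_1\beta^2$. Since $D^2/m\le E$, Lemma 2 gives
$$d_I\le\log\frac{\tau(0)}{\tau(x_I)}\le CE. \tag{11}$$

For $i<I$ we have $\delta_i^{3/2}\ge C_1\beta^3\ge C_1D/m$. Apply Lemma 4 with $w=x_{i+2}$ and $T=T_0(\delta_i)+d_{i+1}/10$. The second entry of the maximum is then smaller than $\tau(2w)$. Hence
$$d_i\le5T_0(\delta_i)+\tfrac12d_{i+1}. \tag{12}$$
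The $\delta_i$ with $i<I$ form a geometric sequence in $[\beta^2,1]$. Summing (12) gives
$$\sum_{i<I}d_i\le d_I+10\sum_{i<I}T_0(\delta_i)\le d_I+C\Big(1+\log D+\sqrt D+\frac D{M\beta}+\frac D{N\beta^{3/2}}\Big)\le CE.$$
Together with (11), this shows that $\tau(0)\le e^{CE}\sqrt m$.

Finally, $\sum_{n\ge1}|Q_n|^2\le1-|Q_0|^2\le2\bar v\le CD^2/m$. For $0\le u<G$, (3) and the Cauchy–Schwarz inequality give
$$|f(u)|\le e^{CD^2/m}\Big(1+\sqrt D+\frac{CD}{\sqrt m}\,\tau(u)\Big). \tag{13}$$
The right side is at most $e^{CE}$. This proves the upper bound on $\kappa_{\mathbb D}$.

### 3.3. Lower Bounds

The *order* of an exponential polynomial $\varphi(u)=\sum_lp_l(u)e^{j\omega_lu}$, with real $\omega_l$, is $\sum_l(1+\deg p_l)$.

**Lemma 5.** *Let $\varphi$ have order at most $D$, with $|\varphi|\le1$ on $L+\mathbb W$. Let $u_*\in[0,L]\setminus\Gamma$. Then there are two scenes of at most $D$ sources whose correlations differ by at most $1$ on $\mathbb W$, and by at least $|\varphi(u_*)|/3$ at the hole $u_*-L$.*

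*Proof.* Replace the argument of each $p_l$ by $(e^{j\eta u}-1)/(j\eta)$ and let $\eta\to0$. This shows that $\varphi(L+n)$ is a uniform limit on $\mathbb V$ of sums $S_n=\sum_{i\le D}c_iz_i^n$ with $|z_i|=1$.

The sums with coefficients $\operatorname{Re}c_i$ and $\operatorname{Im}c_i$ are $(S_n+\overline{S_{-n}})/2$ and $(S_n-\overline{S_{-n}})/(2j)$. Both have modulus at most $1+o(1)$ on the symmetric set $\mathbb W$. One of them has modulus at least $|\varphi(u_*)|/2-o(1)$ at the hole. Rescale it, and separate its positive and negative coefficients into two scenes. □

Since $\kappa_{\mathbb W}\ge1$, any bound $\kappa_{\mathbb W}\ge c\,e^{cX}$ implies $\kappa_{\mathbb W}\ge\frac12e^{c'X}$ for an absolute $c'>0$. For the same reason, we may assume $D\ge26$. It suffices to treat each term of $E$ separately. Recall that $L+\mathbb D\subset\Gamma\cap[0,2L]$.

**(a) The term $\sqrt D$.** Define $b(u)\in[0,M)$ by $u\equiv b(u)N\pmod M$. Then $e^{2\pi jb(u)/M}$ is a pure exponential in $u$, and $b(u)\le u/N$ on $\Gamma$. Let $k=\lfloor\sqrt{D/26}\rfloor$ and
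$$\varphi(u)=\Big(1-\frac u{2L}\Big)^{12k}\Big(\frac{1-e^{2\pi jb(u)/M}}2\Big)^k.$$
Its order is at most $(12k+1)(k+1)\le D$. For $u\in\Gamma\cap[0,2L]$ and $t=u/(MN)$,
$$|\varphi(u)|\le(\pi te^{-3t})^k\le\big(\pi/(3e)\big)^k\le0.39^k.$$

Choose $u_*\in[1,M-1]$ with $b(u_*)=\lfloor M/2\rfloor$. Then $u_*\notin\Gamma$, and
$$\frac{u_*}{2L}\le\frac{M-1}{2(2M-1)(M+1)}\le\frac1{18}.$$
Hence $|\varphi(u_*)|\ge\big((17/18)^{12}\sqrt3/2\big)^k\ge0.43^k$. After normalization, Lemma 5 gives $\kappa_{\mathbb D}\ge1.1^k/3$.

**(b) The term $D/\sqrt M$.** For $0<\delta\le1$, let $x=\delta MN$. Let $\Psi_\delta(u)$ be the Chebyshev polynomial of degree $a=\lfloor D/4\rfloor$, evaluated at $(2L+x-2u)/(2L-x)$. Then $|\Psi_\delta|\le1$ on $[x,2L]$. For $0\le u\le x/2$, the argument is at least $1+\delta/4$, so
$$\Psi_\delta(u)\ge\tfrac12\big(1+\sqrt{\delta/2}\big)^a\ge\tfrac12e^{D\sqrt\delta/16}. \tag{14}$$
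Take $\delta=1/M$, so that $x=N$, and let
$$\varphi(u)=\tfrac12\Psi_{1/M}(u)\big(1-e^{2\pi j\lfloor M/2\rfloor u/M}\big).$$
Its order is at most $2(a+1)\le D$. The elements of $\Gamma$ below $N$ are multiples of $M$, where $\varphi$ vanishes. Thus $|\varphi|\le1$ on $L+\mathbb D$, while $|\varphi(1)|\ge c\,e^{D/(16\sqrt M)}$. Apply Lemma 5 with $u_*=1$.

**(c) The term $(D^4/MN)^{1/3}$.** Let $\delta=c_0(D/MN)^{2/3}$, with a small absolute constant $c_0\le1/16$. Then $\delta\le1/8$. If $\delta<1/M$, this term is at most $CD/\sqrt M$ and (b) applies.

Otherwise $x=\delta MN\ge N$. The number $k$ of elements of $\Gamma\cap[0,x]$ then satisfies
$$k\le(x/M+1)(x/N+1)\le4\delta x=4c_0^{3/2}D\sqrt\delta.$$
Let $p$ be the monic polynomial with these $k$ roots. Since $k\le x/2$, the integer $s=\lfloor x/(2k)\rfloor$ is at least $x/(4k)$. The $k$th difference of $p$ with step $s$ equals $k!s^k$. So some integer $u_*\in[0,x/2]$ satisfies
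$$|p(u_*)|\ge k!(s/2)^k\ge\big(x/(8e)\big)^k.$$
In particular, $u_*\notin\Gamma$.

Let $n=\lfloor\delta^{-1/2}\rfloor$, and define a polynomial $\Phi$ of degree $n-1$ by
$$\Phi(2L\sin^2\phi)=\Big(\frac{\sin n\phi}{n\sin\phi}\Big)^2,\qquad0\le\phi\le\pi/2.$$
On $(0,2L]$ we have $0\le\Phi(u)\le2L/(n^2u)\le16x/u$. On $[0,x/2]$ we have $n\phi\le\pi/2$, so $\Phi\ge4/\pi^2$. Put
$$\varphi(u)=\Psi_\delta(u)\,p(u)\,\big(\Phi(u)/(16x)\big)^k.$$
This polynomial has degree $a+kn\le D/2$. It vanishes on $\Gamma\cap[0,x]$ and is bounded by $1$ on $[x,2L]$. By (14),
$$|\varphi(u_*)|\ge\tfrac12e^{D\sqrt\delta/16-7k}\ge\tfrac12e^{D\sqrt\delta/32}$$
when $c_0$ is small. Since $D\sqrt\delta=\sqrt{c_0}\,(D^4/MN)^{1/3}$, Lemma 5 gives the required bound.

**(d) The remaining assertions.** For $\kappa_{\mathbb U}$, take $\varphi(u)=((u-L)/m)^{D-1}$ and $u_*=1$, and note that $(L-1)/m\ge8/7$.

For $D>m$, place unit-power sources at the roots of $z^{m+1}=1$ in one scene, and at the roots of $z^{m+1}=-1$ in another. Within $\mathbb V$, their correlations differ exactly at the holes $\pm(m+1)$. This completes the proof of Theorem 1. □

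## 4. ANALYSIS OF INTERPOLATION ALGORITHMS

### 4.1. Nuclear Norm Minimization

Suppose the Hermitian data satisfy
$$|\tilde r_n-r_n-\sigma^21_{n=0}|\le\epsilon,\qquad n\in\mathbb D, \tag{15}$$
where $\sigma^2$ is unknown. The nuclear norm of a PSD Toeplitz matrix is proportional to its diagonal entry. Consider the following variant of the program (NUC-PSD) in [1], which leaves the zero lag unconstrained:
$$\min_x\ x_0\quad\text{s.t.}\quad\mathcal T(x)\succeq0,\quad|x_n-\tilde r_n|\le\epsilon\ \text{ for }n\in\mathbb D\setminus\{0\}. \tag{16}$$

**Theorem 2.** *Let $1\le D\le m$. For every scene of at most $D$ sources and all data satisfying (15), every minimizer $r^\#$ of (16) obeys*
$$\max_{n\in\mathbb H}|r_n^\#-r_n|\le e^{CE}\epsilon.$$
*Conversely, every estimator, PSD or not, has error at least $c\,e^{cE}\epsilon$ for some such scene and data, even if $\sigma^2$ is known. If it uses only the lags in $\mathbb U$, the lower bound is $c\,e^{cD}\epsilon$.*

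*Proof.* The true $r$ is feasible. Hence $\Delta_0\le0$, and $|\Delta_n|\le2\epsilon$ on $\mathbb D\setminus\{0\}$. The leading block of $\mathcal T(r)$ of order $D+1$ has a unit null vector. Testing $\mathcal T(r^\#)\succeq0$ on this vector gives $0\le\Delta_0+2D\epsilon$. Thus $\max_{\mathbb D}|\Delta_n|\le2D\epsilon$, and Theorem 1 gives the upper bound.

For the converse, scale the two scenes from Section 3.3 by $2\epsilon$. Their midpoint, with $\sigma^2$ added at lag zero, is admissible data for both on the lags used. Any estimate is wrong for one of them by at least half their difference at the hole. For $D<26$, use one source with two powers differing by $2\epsilon$. □

### 4.2. Trimming the Aperture

A different bound holds if the outermost holes are left unfilled.

**Theorem 3.** *Let $1\le D\le m$ and $0<\alpha\le1$, and put $E'=\sqrt D+D/M+D^2/(MN)$. For every scene of at most $D$ sources, every PSD estimate satisfies*
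$$|\Delta_n|\le e^{CE'/\alpha}\max_{k\in\mathbb D}|\Delta_k|\qquad\text{for }|n|\le L-\alpha G.$$

*Proof.* For $D>m/2$, use (2). Otherwise keep the notation of Section 3.2.4, and let $k=\lceil\log_2(1/\alpha)\rceil$. Since $\delta_i\ge2^{-i}/16$, we have $2^{-I}E\le CD\beta^3\le CE'$. If $k>I$, Theorem 1 therefore suffices.

If $k\le I$, note that $T_0(\delta_l)\le C2^{3l/4}E'$. Iterating (12) gives, for $i<k$,
$$d_i\le5\sum_{l=i}^{I-1}2^{i-l}T_0(\delta_l)+2^{i-I}d_I\le C2^iE'.$$
Hence $\tau(x_k)\le e^{CE'/\alpha}\sqrt m$, and (13) finishes the proof. □

For balanced arrays and fixed $\alpha$, the amplification on the trimmed aperture is thus $e^{O(\sqrt D)}$ for all $D\le\min(K^{4/3},m)$. This range includes scenes with more sources than sensors.

## 5. CONCLUSION

For sources without separation, the isolated lags of a coprime co-array reduce the worst-case exponent of PSD interpolation error from order $D$ to order $\sqrt D+D/\sqrt M+(D^4/MN)^{1/3}$. This order is optimal among all algorithms under bounded data errors. The isolated lags do not raise the number of sources, $MN+M-1$, up to which every scene can be interpolated.

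These results concern correlation values in the worst case, and they do not bound DOA error. For well-separated sources, the bound of [1] can be much smaller. The absolute constants have not been optimized, so the theorems describe scaling and do not give numerical guarantees for small arrays.
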